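# Convergence of the modified Gauss-Seidel method for *H*-matrices beyond the *H*-splitting range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $H$-matrix with unit diagonal whose entries selected by the preconditioner $P_{\max}(\alpha)$ are nonzero. Miao and Zheng [Commun. Korean Math. Soc. **28** (2013), 603–613] proved that the modified Gauss-Seidel method converges for $0\le\alpha_i<\beta_i$, where $\beta_i$ depends on a scaling vector, and asked for bounds free of that vector. We replace $\beta_i$ by a bound that is at least $(\beta_i+\tau_i)/(1-\kappa_i)$. The numbers $\tau_i\ge0$ and $\kappa_i\in[0,1)$ are determined by $A$ and the parameters of later rows. In the enlarged range the preconditioned matrix need not be an $H$-matrix. We also obtain the scaling-free bound $(1/\mu+\tau_i)/(1-\kappa_i)$, where $\mu=\rho(|I-A|)$, a comparison theorem on part of the range, and sharpness results.

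*Key words and phrases.* $H$-matrix, preconditioner, modified Gauss-Seidel method, parameter range.

## 1. Introduction

We study the iterative solution of
$$Ax=b,\tag{1.1}$$
where $A=(a_{i,j})$ is a complex matrix of order $n\ge2$ with unit diagonal. Write $A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. Given a preconditioner $P$, split $A_P=PA$ as $M_P-N_P$, where $M_P$ is the lower triangular part including the diagonal. The modified Gauss-Seidel (MGS) method is
$$x^{(m+1)}=T_Px^{(m)}+M_P^{-1}Pb,\qquad T_P=M_P^{-1}N_P.\tag{1.2}$$
If $M_P$ is nonsingular and the spectral radius $\rho(T_P)$ is less than one, then $P$ is nonsingular and (1.2) converges to the solution of (1.1).

Gunawardena, Jain and Snyder [5] built $P$ from the first superdiagonal of $A$, and Kohno et al. [6] attached a parameter to each row. Kotakemori et al. [7] used the largest entry to the right of the diagonal instead, and Zheng and Miao [13] added an entry in the last row. Miao and Zheng [10] then studied
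$$P_{\max}(\alpha)=I-\sum_{i=1}^n\alpha_i\,a_{i,k_i}\,e_ie_{k_i}^T,\qquad \alpha_i\ge0.\tag{1.3}$$
Here $e_i$ is the $i$th unit vector, and $k_i$ is the first index maximizing $|a_{i,j}|$ over $j>i$ if $i<n$, and over $j<n$ if $i=n$. The choice $\alpha=(1,\dots,1,0)$ gives the preconditioner $I+S_{\max}$ of [7].

For an $H$-matrix with all $a_{i,k_i}\ne0$, the main theorem of [10] gives convergence when $0\le\alpha_i<\beta_i$. The numbers $\beta_i>1$ depend on a positive vector $u$, and [10, Remark 3.1] poses the problem of removing this dependence. Bounds for related preconditioners appear in [8, 12]. To our knowledge, all these results stay within the range where $A_P$ is again an $H$-matrix. Likewise, the general comparison theorem of Song [11, Theorem 3.2] requires the off-diagonal entries of $A_P$ to be nonpositive, which for (1.3) means $\alpha_i\le1$. These restrictions matter for nearly singular problems. For the five-point Laplacian on an $N\times N$ grid, $A_P$ already fails to be an $H$-matrix at $\alpha_i=1+O(N^{-2})$.

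Under the same assumptions on $A$ as in [10], we prove convergence for
$$0\le\alpha_i<\hat\beta_i,\qquad\text{where}\quad \hat\beta_i\ge\frac{\beta_i+\tau_i}{1-\kappa_i}.$$
The parameters are chosen from the last row upward. The numbers $\tau_i,\kappa_i\ge0$ do not depend on $u$, and they have lower bounds in terms of a few entries of $A$. Where those bounds are positive, the gain persists however close the comparison matrix is to singularity. For the five-point Laplacian we obtain the range $0\le\alpha_i<8/7$ on every grid. We also show that $\beta_i$ in the fraction above may be replaced by $1/\rho(|I-A|)$, which answers the question of [10].

The proof estimates $N_PM_P^{-1}$ as a whole, so that cancellation between the two factors is retained. Two older ideas lie behind it. Lorenz [9] compensates an entry of the wrong sign by products of entries of the right sign; see also [3]. Splittings with $M^{-1}\ge0$ and $NM^{-1}\ge0$ are treated, for example, in [2]. Lemma 2.3 below provides a compensation of this kind for arbitrary signs and complex phases.

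Section 2 contains the notation and the lemmas. Section 3 gives the convergence, comparison and sharpness theorems, and Section 4 applies them to model problems.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{i,i}|$ and off-diagonal entries $-|a_{i,j}|$.

**Definition 2.1** ([1])**.** An *$M$-matrix* is a matrix $sI-B$ with $B\ge0$ and $s>\rho(B)$. An *$H$-matrix* is a matrix whose comparison matrix is an $M$-matrix.

**Definition 2.2** ([4])**.** A splitting $M-N$ is an *$H$-splitting* when $\langle M\rangle-|N|$ is an $M$-matrix.

Only $H$-matrices admit $H$-splittings [4].

**Lemma 2.1** ([1, Chapter 6])**.** *For a real matrix $Z$ with nonpositive off-diagonal entries, the following are equivalent: $Z$ is an $M$-matrix; $Zu>0$ for some $u>0$; $Z$ is nonsingular with $Z^{-1}\ge0$; all leading principal minors of $Z$ are positive.*

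In the rest of this section, $M=(m_{i,j})$ is a complex lower triangular matrix, and $\tilde M=(\tilde m_{i,j})$ is a real lower triangular matrix with $\tilde M\le\langle M\rangle$. Whenever $\tilde m_{j,j}>0$, put
$$\eta_j=\tilde m_{j,j}/|m_{j,j}|\in(0,1].$$

**Lemma 2.2.** *Let $0\le k\le n$, and let $\tilde m_{j,j}>0$ for $j>k$. Suppose that $y\in\mathbb C^n$ and $\tilde y\in\mathbb R^n$ satisfy $|y_j|\le\tilde y_j$ for $j\le k$ and $|(My)_j|\le(\tilde M\tilde y)_j$ for $j>k$. Then $|y_j|\le\eta_j\tilde y_j$ for $j>k$. In particular, $|y|\le\tilde y$.*

*Proof.* By induction on $j>k$,
$$|m_{j,j}||y_j|\le|(My)_j|+\sum_{l<j}|m_{j,l}||y_l|\le(\tilde M\tilde y)_j-\sum_{l<j}\tilde m_{j,l}\tilde y_l=\tilde m_{j,j}\tilde y_j.\qquad\square$$

Now let $1\le k\le n$, and suppose that $\tilde m_{j,j}>0$ for $j\ge k$. Define $z=z^{(k)}$ by
$$z_j=0\quad(j<k),\qquad z_k=1,\qquad (Mz)_j=0\quad(j>k).$$
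Define $\tilde z=\tilde z^{(k)}$ in the same way from $\tilde M$. Lemma 2.2 gives $|z|\le\tilde z$.

**Definition 2.3.** For a row vector $f$ with $f_j=0$ for $j\le k$, let
$$\Gamma_k(f)=\max\{\gamma\ge0:\ \gamma+\eta_k|fz-\gamma|\le|f|\tilde z\}.\tag{2.1}$$

The set in (2.1) is compact and contains $0$. Thus $0\le\Gamma_k(f)\le|f|\tilde z$, and the upper bound is attained if $fz=|f|\tilde z$. Only rows $k,\dots,n$ of $M$ and $\tilde M$ enter the definition.

**Lemma 2.3.** *Suppose that $\tilde M$ has positive diagonal and $|My|\le\tilde M\tilde y$. Then, for $f$ as above and $\gamma=\Gamma_k(f)$,*
$$|fy-\gamma y_k|\le|f|\tilde y-\gamma\tilde y_k.$$

*Proof.* Lemma 2.2 with index $0$ gives $|y_j|\le\eta_j\tilde y_j$ for all $j$. Put $y'=y-y_kz$ and $\tilde y'=\tilde y-\tilde y_k\tilde z$. Then $|y'_j|\le\tilde y'_j$ for $j\le k$. For $j>k$ we have $(My')_j=(My)_j$ and $(\tilde M\tilde y')_j=(\tilde M\tilde y)_j$. Hence $|y'|\le\tilde y'$ by Lemma 2.2, and
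$$
\begin{aligned}
|fy-\gamma y_k|&=|fy'+(fz-\gamma)y_k|\le|f|\tilde y'+\eta_k|fz-\gamma|\tilde y_k\\
&\le|f|\tilde y'+(|f|\tilde z-\gamma)\tilde y_k=|f|\tilde y-\gamma\tilde y_k.\qquad\square
\end{aligned}
$$

## 3. Convergence analysis

Throughout this section, **$A$ is an $H$-matrix with unit diagonal, $a_{i,k_i}\ne0$ for all $i$, and $P=P_{\max}(\alpha)$.** Write $I-A=(q_{i,j})$, so that $q_{i,i}=0$. In formulas concerning row $i$ we abbreviate $k_i$ to $k$.

We call $u$ a *scaling vector* if $u>0$ and $r=\langle A\rangle u>0$. Such vectors exist by Lemma 2.1. Since $\sum_j|a_{k,j}|u_j=2u_k-r_k$, the bounds of [10] can be written as
$$\beta_i=\frac{r_i+2|q_{i,k}|u_k}{|q_{i,k}|(2u_k-r_k)}.\tag{3.1}$$
We also put $\omega_i=2u_k/(2u_k-r_k)$, so that $\beta_i>\omega_i>1$. The following is the result to be improved. It is not used in our proofs.

**Theorem 3.1** ([10, Theorem 3.3])**.** *If $0\le\alpha_i<\beta_i$ and $\alpha_ia_{i,k_i}a_{k_i,i}\ne1$ for all $i$, then $M_P-N_P$ is an $H$-splitting and $\rho(T_P)<1$.*

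The entries of the preconditioned matrix are
$$(A_P)_{i,j}=\begin{cases}\delta_{i,j}-q_{i,j}-\alpha_iq_{i,k}q_{k,j},&j\ne k,\\-(1-\alpha_i)q_{i,k},&j=k,\end{cases}\tag{3.2}$$
where $\delta_{i,j}$ is the Kronecker symbol. We apply Section 2 with $M=M_P$ and with $\tilde M$ given, for $j\le i$, by
$$\tilde m_{i,j}=\begin{cases}\delta_{i,j}-|q_{i,j}|-\alpha_i|q_{i,k}q_{k,j}|,&j\ne k,\\-|1-\alpha_i||q_{i,k}|,&j=k.\end{cases}\tag{3.3}$$
The second case occurs only in the last row. The triangle inequality gives $\tilde M\le\langle M_P\rangle$.

For $i<n$, introduce the row vectors
$$g=(0,\dots,0,q_{k,k+1},\dots,q_{k,n}),\qquad h=\frac1{q_{i,k}}(0,\dots,0,q_{i,k+1},\dots,q_{i,n}),$$
and set
$$\kappa_i=\Gamma_k(g),\qquad\tau_i=\Gamma_k(h).$$
Set $\kappa_n=\tau_n=0$. The numbers $\kappa_i$ and $\tau_i$ depend only on $A$ and on parameters $\alpha_j$ with $j>i$. The new bounds are
$$\hat\beta_i=\frac{\beta_i+\omega_i\tau_i}{1-\omega_i\kappa_i}=\frac{r_i+2(1+\tau_i)|q_{i,k}|u_k}{|q_{i,k}|\bigl(2(1-\kappa_i)u_k-r_k\bigr)}.\tag{3.4}$$

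Put $d_i=1+\tau_i-\alpha_i(1-\kappa_i)$. By (3.2), for $i<n$,
$$
(N_Py)_i=\sum_{i<j<k}(q_{i,j}+\alpha_iq_{i,k}q_{k,j})y_j+q_{i,k}\bigl[d_iy_k+(hy-\tau_iy_k)+\alpha_i(gy-\kappa_iy_k)\bigr].\tag{3.5}
$$
Let $\tilde N$ be the real matrix with zero last row and, for $i<n$,
$$
(\tilde Ny)_i=\sum_{i<j<k}(|q_{i,j}|+\alpha_i|q_{i,k}q_{k,j}|)y_j+|q_{i,k}|\bigl[|d_i|y_k+(|h|y-\tau_iy_k)+\alpha_i(|g|y-\kappa_iy_k)\bigr].\tag{3.6}
$$
Unlike $|N_P|$, this matrix may have negative entries.

Suppose that each $|d_i|$ is replaced by $d_i$, including $|d_n|=|1-\alpha_n|$ in (3.3). Then row $i$ of $\tilde M-\tilde N$ becomes row $i$ of $\langle A\rangle$ plus $\alpha_i|q_{i,k}|$ times row $k$ of $\langle A\rangle$. Consequently,
$$\bigl((\tilde M-\tilde N)u\bigr)_i=r_i+\alpha_i|q_{i,k}|r_k-(|d_i|-d_i)|q_{i,k}|u_k,\qquad 1\le i\le n.\tag{3.7}$$

We first show that the construction does not break down.

**Theorem 3.2.** *Let $u$ be a scaling vector and $1\le i\le n$. Suppose that $\alpha_n,\dots,\alpha_{i+1}$ have been chosen, in this order, with $0\le\alpha_j<\hat\beta_j$. Then $\kappa_i$ and $\tau_i$ are well defined, $\omega_i\kappa_i<1$, and*
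$$\hat\beta_i\ge\frac{\beta_i+\tau_i}{1-\kappa_i}\ge\beta_i.\tag{3.8}$$
*If also $0\le\alpha_i<\hat\beta_i$, then*
$$\tilde m_{i,i}>0,\qquad 0\le(\tilde Nu)_i<(\tilde Mu)_i.\tag{3.9}$$

*Proof.* We use downward induction, so (3.9) holds in all rows $j>i$. For $i=n$, the first assertions and the equality $(\tilde Nu)_n=0$ follow from the definitions.

Let $i<n$. Since $k>i$, we have $\tilde m_{j,j}>0$ for $j\ge k$, so $\kappa_i$ and $\tau_i$ are defined. Lemma 2.2 with $y=0$ and $\tilde y=u-u_k\tilde z^{(k)}$ gives $u_k\tilde z^{(k)}\le u$. Therefore
$$\tau_iu_k\le|h|u,\qquad \kappa_iu_k\le|g|u\le u_k-r_k.$$
By (3.6), $(\tilde Nu)_i\ge0$ for every $\alpha_i\ge0$. Moreover, $2(1-\kappa_i)u_k-r_k\ge r_k>0$, so $\omega_i\kappa_i<1$. Since $\omega_i>1$, (3.8) follows from (3.4).

Now let $i\le n$ and $0\le\alpha_i<\hat\beta_i$. There are two cases.

Case (I): $d_i\ge0$. The right side of (3.7) equals $r_i+\alpha_i|q_{i,k}|r_k>0$.

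Case (II): $d_i<0$. The right side of (3.7) equals
$$r_i+\alpha_i|q_{i,k}|r_k+2d_i|q_{i,k}|u_k=|q_{i,k}|\bigl(2(1-\kappa_i)u_k-r_k\bigr)(\hat\beta_i-\alpha_i)>0.$$

In both cases $(\tilde Mu)_i>(\tilde Nu)_i\ge0$. The off-diagonal entries of $\tilde M$ are nonpositive, so $\tilde m_{i,i}u_i\ge(\tilde Mu)_i>0$. $\square$

We can now prove the main result.

**Theorem 3.3.** *Let $A$ be an $H$-matrix with unit diagonal and $a_{i,k_i}\ne0$ for all $i$, and let $u$ be a scaling vector. If*
$$0\le\alpha_i<\hat\beta_i,\qquad i=n,n-1,\dots,1,$$
*then $M_P$ is nonsingular and*
$$\rho(T_P)\le\max_i\frac{(\tilde Nu)_i}{(\tilde Mu)_i}<1.\tag{3.10}$$

*Proof.* By Theorem 3.2, $|m_{i,i}|\ge\tilde m_{i,i}>0$ and $\tilde Mu>0$. Hence $M_P$ is nonsingular, and
$$\|y\|=\max_i\frac{|(M_Py)_i|}{(\tilde Mu)_i}$$
is a norm on $\mathbb C^n$.

Let $\|y\|\le1$, that is, $|M_Py|\le\tilde Mu$. Lemma 2.2 gives $|y|\le u$. For each $i<n$, Lemma 2.3 gives
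$$|hy-\tau_iy_k|\le|h|u-\tau_iu_k,\qquad |gy-\kappa_iy_k|\le|g|u-\kappa_iu_k.$$
Comparing (3.5) with (3.6), and noting that both matrices have zero last row, we obtain $|N_Py|\le\tilde Nu$. Since $M_PT_Py=N_Py$, the norm $\|T_Py\|$ is at most the maximum in (3.10). That maximum is less than one by (3.9). $\square$

*Remark* 3.1. By (3.8), Theorem 3.3 contains the convergence assertion of Theorem 3.1 for every $u$. It increases the $i$th bound strictly whenever $\kappa_i+\tau_i>0$. The bound is unchanged for $i=n$ and for rows with $k_i=n$.

*Remark* 3.2. If $A$ is an $M$-matrix and $\alpha_n\le1$, then $\tilde M=M_P$, $\kappa_i=gz^{(k)}$ and $\tau_i=hz^{(k)}$. For $i<n$, (3.5) then gives
$$(N_PM_P^{-1})_{i,k}=q_{i,k}d_i/m_{k,k}.$$
Thus the $(i,k)$ entry of $N_P$ changes sign at $\alpha_i=1$, but that of $N_PM_P^{-1}$ does so only at $\alpha_i=(1+\tau_i)/(1-\kappa_i)$.

The exact values of $\kappa_i$ and $\tau_i$ require forward substitutions. The next theorem gives lower bounds that can be read off from $A$. For $c\in\mathbb C$, let $[c]_+=c$ if $c$ is real and nonnegative, and $[c]_+=0$ otherwise.

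**Theorem 3.4.** *Under the assumptions of Theorem 3.2, let $i<n$ and $k=k_i$. Let $\Omega=\{k+1,\dots,n\}$, with $n$ removed if $k=k_n$ and $\alpha_n\ne0$. Then*
$$\kappa_i\ge\sum_{j\in\Omega}[a_{k,j}a_{j,k}]_+,\qquad \tau_i\ge\sum_{j\in\Omega}\left[-\frac{a_{i,j}a_{j,k}}{a_{i,k}}\right]_+.\tag{3.11}$$
*If $l=k_k$ belongs to $\Omega$, then, whatever the signs or phases of the entries,*
$$\kappa_i\ge\alpha_k|a_{k,l}a_{l,k}|^2.\tag{3.12}$$

*Proof.* Write $z=z^{(k)}$ and $\tilde z=\tilde z^{(k)}$. For $j>k$, expand
$$z_j=((I-M_P)z)_j,\qquad \tilde z_j=((I-\tilde M)\tilde z)_j$$
by (3.2) and (3.3). Since $|z|\le\tilde z$, each term of the first expansion is bounded in modulus by the corresponding term of the second. For $j\in\Omega$, one of these terms is $q_{j,k}z_k=q_{j,k}$. Removing it gives
$$|z_j-q_{j,k}|\le\tilde z_j-|q_{j,k}|.$$

Let $f$ be $g$ or $h$, let $\Omega'\subseteq\Omega$, and put $c=\sum_{j\in\Omega'}f_jq_{j,k}$. The last inequality and $|z|\le\tilde z$ imply $|fz-c|\le|f|\tilde z-|c|$. Since $\eta_k\le1$, it follows from (2.1) that
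$$\gamma\ge0\ \text{ and }\ \gamma+\eta_k|c-\gamma|\le|c|\quad\Longrightarrow\quad\gamma\le\Gamma_k(f).$$

For (3.11), let $\Omega'$ consist of those $j\in\Omega$ for which $f_jq_{j,k}$ is real and nonnegative, and take $\gamma=c$.

For (3.12), take $f=g$, $\Omega'=\{l\}$ and $\gamma=\alpha_k|c|^2$. Then $c=a_{k,l}a_{l,k}$, and
$$\eta_k=\frac{1-\alpha_k|c|}{|1-\alpha_kc|},\qquad |c-\gamma|=|c|\,|1-\alpha_k\bar c|.$$
Hence $\gamma+\eta_k|c-\gamma|=|c|$. $\square$

We next remove the scaling vector. Let $\mu=\rho(|I-A|)$. We have $\mu<1$ because $A$ is an $H$-matrix. We have $\mu>0$ because the map $i\mapsto k_i$ has a cycle and the selected entries are nonzero.

**Theorem 3.5.** *Let $A$ be as in Theorem 3.3. Choose the parameters successively so that*
$$0\le\alpha_i<\beta_i^*:=\frac{1/\mu+\tau_i}{1-\kappa_i},\qquad i=n,n-1,\dots,1.$$
*Then at every step $\tau_i$ and $\kappa_i$ are defined and $\kappa_i<1$. Moreover, $M_P$ is nonsingular and $\rho(T_P)<1$. In particular, this holds when*
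$$0\le\alpha_i\le\frac{1+\tau_i}{1-\kappa_i},\qquad i=n,n-1,\dots,1.\tag{3.13}$$

*Proof.* For $\mu<\theta<1$, put $u=(\theta I-|I-A|)^{-1}e>0$. Then $|I-A|u\le\theta u$. Thus $r\ge(1-\theta)u>0$ and $|q_{i,k}|u_k\le\theta u_i$. By (3.1),
$$\beta_i=\frac{r_i/(|q_{i,k}|u_k)+2}{2-r_k/u_k}\ge\frac{(1-\theta)/\theta+2}{1+\theta}=\frac1\theta.$$

Suppose inductively that $\alpha_j<\hat\beta_j$ for all $j>i$ whenever $\theta$ is sufficiently close to $\mu$. Theorem 3.2 shows that $\tau_i$ and $\kappa_i$ are defined, that $\kappa_i<1$, and that
$$\hat\beta_i\ge\frac{1/\theta+\tau_i}{1-\kappa_i}.$$
The numbers $\tau_i$ and $\kappa_i$ do not depend on $\theta$. Hence $\alpha_i<\beta_i^*$ implies $\alpha_i<\hat\beta_i$ for $\theta$ sufficiently close to $\mu$. After $n$ steps, Theorem 3.3 applies. $\square$

*Remark* 3.3. Theorem 3.5 answers the question in [10, Remark 3.1]. One may also replace $\kappa_i$ and $\tau_i$ by the sums in (3.11), omitting $j=n$ whenever $k_i=k_n$. This gives bounds that depend on $A$ alone and are at least $1/\mu>1$. The range (3.13) does not require knowledge of $\mu$.

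The next result concerns the rate of convergence. Let $\rho_0$ be the spectral radius of the Gauss-Seidel matrix of $\langle A\rangle$. Let $\rho_1$ be that of the MGS matrix of $\langle A\rangle$ with its preconditioner $I+S_{\max}$.

**Theorem 3.6.** *Let $A$ be as in Theorem 3.3, and assume (3.13). Then $\rho(T_P)\le\rho_0$. If in addition $\alpha_i\ge1$ for all $i<n$, then $\rho(T_P)\le\rho_1$.*

*Proof.* By (3.8), (3.13) and induction, $\alpha_i<\hat\beta_i$ for every scaling vector. Also $d_i\ge0$ for all $i$.

For $\nu=0,1$, let $M_\nu-N_\nu$ be the splitting that defines $\rho_\nu$. Apply (3.2) and Theorems 3.2 and 3.3 to $\langle A\rangle$, with parameters $(0,\dots,0)$ or $(1,\dots,1,0)$. This gives $M_\nu^{-1}\ge0$, $N_\nu\ge0$ and $\rho_\nu<1$.

Fix $t\ge1$ with $t\rho_\nu<1$. The Neumann series shows that $(M_\nu-tN_\nu)^{-1}\ge0$. It suffices to find a scaling vector with $(\tilde M-t\tilde N)u>0$. Indeed, (3.10) then gives $\rho(T_P)<1/t$, and we may let $1/t$ decrease to $\rho_\nu$.

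Put $t_{i,j}=t$ for $j>i$ and $t_{i,j}=1$ otherwise. Then $t_{i,j}\le t_{i,k}t_{k,j}$. For $u>0$, write
$$p_i=u_i-\sum_jt_{i,j}|q_{i,j}|u_j,\qquad s_i=t_{i,k_i}u_{k_i}-\sum_jt_{i,j}|q_{k_i,j}|u_j.$$
Because all $d_i\ge0$, the observation preceding (3.7) gives
$$\bigl((\tilde M-t\tilde N)u\bigr)_i=p_i+\alpha_i|q_{i,k_i}|s_i.\tag{3.14}$$

Case (I): $\nu=0$. Take $u=(M_0-tN_0)^{-1}e>0$. Then $p=e$, $r\ge p>0$, and $s_i\ge t_{i,k_i}p_{k_i}>0$. Thus (3.14) is positive.

Case (II): $\nu=1$. By backward recursion, choose $\phi>0$ with $\phi_j>|q_{j,k_j}|\phi_{k_j}$ for $j<n$. Take $u=(M_1-tN_1)^{-1}\phi>0$. Then
$$p_j+|q_{j,k_j}|s_j=\phi_j\quad(j<n),\qquad p_n=\phi_n.\tag{3.15}$$
Define $v_n=p_n$ and $v_j=p_j+(t-1)|q_{j,k_j}|u_{k_j}$ for $j<n$. We have
$$r_j\ge v_j,\qquad s_i\ge t_{i,k_i}v_{k_i}.\tag{3.16}$$
The first inequality follows from $t\ge1$. For the second, let $k=k_i$ and use $t_{i,j}\le t_{i,k}t_{k,j}$ in each term, except that for $k<n$ and $j=k_k$ we use $t_{i,j}=t_{i,k}$.

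We prove $v_j>0$ by downward induction, starting from $v_n=\phi_n$. Let $j<n$ and $l=k_j$. If $l=n$, then $p_l=\phi_l$. If $l<n$, then $s_l>0$ by (3.16) and the induction hypothesis, so $p_l\le\phi_l$ by (3.15). Since $t_{j,m}\ge t_{l,m}$ for all $m$, (3.15) yields
$$v_j=\phi_j-|q_{j,l}|\Bigl(u_l-\sum_mt_{j,m}|q_{l,m}|u_m\Bigr)\ge\phi_j-|q_{j,l}|p_l\ge\phi_j-|q_{j,l}|\phi_l>0.$$
By (3.16), $u$ is a scaling vector and all $s_i>0$. Since $\alpha_i\ge1$ for $i<n$, the right side of (3.14) is at least $\phi_i>0$ in every row. $\square$

For an $M$-matrix we have $\langle A\rangle=A$. In that case, raising the parameters above one within (3.13) gives an asymptotic convergence factor no larger than that of $I+S_{\max}$.

We finish with the sharpness of the bounds.

**Theorem 3.7.** *Let $\tau\ge0$, let $c\in\mathbb C$ satisfy $0<|c|<1$, and let $0<\sigma<(1-|c|)/(1+\tau)$. Take $\alpha_1\ge0$, $\alpha_2=1$, $\alpha_3=0$ and*
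$$A=\begin{bmatrix}1&-1&-\tau/(1+\tau)\\-\sigma&1&-c/(1+\tau)\\0&-(1+\tau)&1\end{bmatrix}.$$
*Then $A$ is an $H$-matrix and $\tau_1=\tau$. We have $\kappa_1=c$ if $c$ is real and positive, and $\kappa_1=|c|^2$ otherwise. The MGS method is defined and has $\rho(T_P)<1$ if and only if*
$$\alpha_1<\alpha^\#:=\frac{1-|\zeta|^2}{2\sigma(1-\operatorname{Re}\zeta)},\qquad\text{where }\ \zeta=\frac{\sigma(1+\tau)}{1-c}.$$
*Furthermore:*

(a) *if $c>0$, then $\alpha^\#$ is the supremum of $\hat\beta_1$ over all scaling vectors;*

(b) *for every $c$ as above, $\alpha^\#\to(1+\tau_1)/(1-\kappa_1)$ as $\sigma\uparrow(1-|c|)/(1+\tau)$.*

*Proof.* The leading principal minors of $\langle A\rangle$ are $1$, $1-\sigma$ and $1-|c|-\sigma(1+\tau)$. They are positive, so $A$ is an $H$-matrix. We have $(k_1,k_2,k_3)=(2,3,2)$ and
$$A_P=\begin{bmatrix}1-\alpha_1\sigma&\alpha_1-1&-(\tau+\alpha_1c)/(1+\tau)\\-\sigma&1-c&0\\0&-(1+\tau)&1\end{bmatrix}.$$
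For row 1, $z=\tilde z=(0,1,1+\tau)^T$. Hence
$$hz=|h|\tilde z=\tau,\qquad gz=c,\qquad|g|\tilde z=|c|,\qquad\eta_2=\frac{1-|c|}{|1-c|}.$$
This gives $\tau_1=\tau$, and $\kappa_1=c$ if $c>0$. Otherwise $\eta_2<1$, so $\gamma+\eta_2|c-\gamma|$ is strictly increasing in $\gamma$. It equals $|c|$ at $\gamma=|c|^2$, and so $\kappa_1=|c|^2$.

The matrix $M_P$ is nonsingular exactly when $\alpha_1\sigma\ne1$. Since $N_P$ vanishes outside its first row, the only possibly nonzero eigenvalue of $T_P$ is then
$$(N_PM_P^{-1})_{1,1}=\frac{\zeta-\alpha_1\sigma}{1-\alpha_1\sigma}.$$
The required condition is therefore $|\zeta-\alpha_1\sigma|<|1-\alpha_1\sigma|$. As $|\zeta|<1$, squaring shows that it is equivalent to $\alpha_1<\alpha^\#$.

For (a), take $u=A^{-1}(1-\zeta,\varepsilon,\varepsilon)^T$. As $\varepsilon\downarrow0$, this scaling vector tends to $(1,\sigma/(1-c),\zeta)^T$. By (3.4), $\hat\beta_1\to(1+\zeta)/(2\sigma)=\alpha^\#$. Theorem 3.3 excludes $\hat\beta_1>\alpha^\#$.

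For (b) with $c>0$, we have $\zeta\to1$, so $\alpha^\#\to(1+\tau)/(1-c)$. For the other values of $c$, we have $\zeta\to(1-|c|)/(1-c)$, and
$$|1-c|^2(1-|\zeta|^2)\to2(|c|-\operatorname{Re}c),\qquad |1-c|^2(1-\operatorname{Re}\zeta)\to(1+|c|)(|c|-\operatorname{Re}c).$$
Both limits are positive, so $\alpha^\#\to(1+\tau)/(1-|c|^2)$. $\square$

*Remark* 3.4. By (b), the function $(1+\tau)/(1-\kappa)$ in (3.13) cannot be increased at any point with $\tau\ge0$ and $0<\kappa<1$. The same matrices attain equality in (3.12) when $c$ is not a positive real number.

Similarly, $1/\mu$ is the largest common bound for the parameters that depends on $\mu$ alone. Take $n=2$, $a_{1,2}=a_{2,1}=-\mu$ and $\alpha_1=\alpha_2=1/\mu$. Then $P$ is singular and $M_P$ is not, so $1$ is an eigenvalue of $T_P$.

These are worst-case statements. An individual matrix may have a larger convergence range.

## 4. Examples

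The first example shows that the new range cannot be reached through $H$-splittings of $A_P$.

**Example 4.1.** Let $A$ be the five-point Laplacian on an $N\times N$ grid, $N\ge2$, in lexicographic order. Scale it so that $a_{i,i}=1$ and $a_{i,j}=-1/4$ for neighbouring nodes. We claim that
$$\rho(T_P)<1\qquad\text{whenever }0\le\alpha_i<8/7\text{ for all }i.$$

Take $u=e+\varepsilon A^{-1}e$ with $\varepsilon>0$. If node $k=k_i$ has fewer than four neighbours, then $(Ae)_k\ge1/4$, and
$$\lim_{\varepsilon\downarrow0}\beta_i=\frac{4(Ae)_i+2}{2-(Ae)_k}\ge\frac87.$$
This case includes $i=n$. If node $k_i$ has four neighbours, then $k_i\ne k_n$ and two of the neighbours come later in the ordering. Thus $\kappa_i\ge1/8$ by (3.11), and $\hat\beta_i>8/7$ by (3.8). For small $\varepsilon$, downward induction gives $\alpha_i<\hat\beta_i$ in every row, which proves the claim.

On the other hand, $\mu=\cos(\pi/(N+1))$, and there is a vector $w>0$ with $Aw=(1-\mu)w$. It satisfies $w_i\le4w_{k_i}$. For $1\le\alpha_i\le2$, (3.2) gives
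$$(\langle A_P\rangle w)_i=(1-\mu)\Bigl(w_i+\frac{\alpha_i}4w_k\Bigr)-\frac{\alpha_i-1}2w_k\le\frac{9(1-\mu)-(\alpha_i-1)}2\,w_k.$$
We have $9(1-\mu)<45/(N+1)^2$. Hence $\langle A_P\rangle w<0$ if
$$1+\frac{45}{(N+1)^2}\le\alpha_i<\frac87\qquad\text{for all }i,$$
and by Lemma 2.1, $A_P$ is then not an $H$-matrix. This interval is nonempty for $N\ge17$, and its left end tends to $1$. For such parameters Theorem 3.3 proves convergence, whereas Theorem 3.1 does not apply with any scaling vector.

The second example shows how much faster the method can be at the end of the range (3.13).

**Example 4.2.** Let $A$ be a tridiagonal $H$-matrix with unit diagonal and $c_i=a_{i,i+1}a_{i+1,i}>0$ for $i<n$. Here all $\tau_i=0$. Choose $\alpha_n=0$ and $\alpha_i=1/(1-\kappa_i)$ for $i<n$, as (3.13) allows. Definition 2.3 gives
$$\kappa_{n-1}=0,\qquad \kappa_i=c_{i+1}/m_{i+2,i+2}\quad(i\le n-2).$$
The last two rows of $N_P$ vanish. For $i\le n-2$, (3.5) gives
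$$(N_Py)_i=\alpha_iq_{i,i+1}(q_{i+1,i+2}y_{i+2}-\kappa_iy_{i+1})=\frac{\alpha_iq_{i,i+1}q_{i+1,i+2}}{m_{i+2,i+2}}\,(M_Py)_{i+2}.$$
Thus $N_PM_P^{-1}$ is strictly upper triangular, and $\rho(T_P)=0$. For $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$, these parameters are $\alpha_i=2(n-i)/(n-i+1)$.
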